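# Min-Max Optimization of Quadratics Requires Quasi-Polynomial Time at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary points of nonconvex-nonconcave min-max problems in which the objective is an explicit quadratic, each player chooses a point of the simplex $\Delta_N$, and the accuracy is an absolute constant. Enumerating sparse strategies solves this problem in time $N^{O(\log N)}$. We prove that, under the exponential time hypothesis for PPAD, this is optimal up to a $\mathrm{poly}(\log\log N)$ factor in the exponent. This answers a question of Bernasconi, Castiglioni, Celli and Hollender. The bound already holds for zero-sum polymatrix games between two teams of two players. We also show that the PCP theorem for PPAD carries over to sparse quadratic min-max problems on the cube.

## 1 Introduction

Given a smooth function $f$ and convex sets $\mathcal X,\mathcal Y$, we study the problem

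$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ f(x,y). \tag{1}$$

If there is no max-player, gradient methods reach an $\varepsilon$-stationary point in a number of steps that does not depend on the dimension. Keswani, Mangoubi, Sachdeva and Vishnoi [14] asked for a comparable guarantee for (1). They obtained one by changing the equilibrium notion: the min-player anticipates a greedy max-player and tests only randomly proposed updates.

Is such a change necessary? The hardness results we know of for product domains [7, 8, 9] use an accuracy that shrinks with the dimension. They leave room for an algorithm that finds ordinary stationary points in polynomial time for every fixed $\varepsilon$.

The basic test case is a quadratic objective on two simplices, the nonconvex version of a matrix game. Such an objective can be learned from $O(N)$ gradient queries, so any obstacle must be computational. A quasi-polynomial algorithm is known, and [8, Section 7] asks whether it is tight.

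**Our contributions.** We show that it is essentially tight (Theorem 3.2). For an absolute constant $\varepsilon>0$, finding an $\varepsilon$-stationary point takes time $N^{\log N/\mathrm{poly}(\log\log N)}$ under the exponential time hypothesis (ETH) for PPAD. In particular, there is no polynomial-time approximation scheme. The hard instances are zero-sum games between two teams of two players. No smaller number of players is possible, since a team facing a single adversary admits a fully polynomial approximation scheme [3].

Our second result concerns the Euclidean geometry used in [14]. We give a gap-preserving reduction from sparse general-sum games to sparse quadratic min-max problems on the cube (Theorem 3.4). Given the PCP theorem for PPAD [5, 18], it is therefore PPAD-hard even to make the *average* coordinate approximately stationary.

**Discussion of equilibrium.** We require only that neither player has a first-order improvement larger than $\varepsilon$. Such points always exist, and they include every local saddle point.

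**Discussion of assumptions.** Both reductions are unconditional. Turning them into running-time bounds requires a complexity assumption, because the problems lie in PPAD. The main reduction does not use the PCP theorem for PPAD. Apart from textbook facts, it relies only on the bivariate test of Polishchuk and Spielman [20]. The constant $\varepsilon$ is very small, and we do not estimate it.

## 2 Related Work

**Relaxed equilibria and tractable cases.** Greedy max-players were introduced in [17] and [14]. For minimization on a simplex, the Frank–Wolfe method finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ steps [15].

**Hardness of min-max optimization.** Daskalakis, Skoulakis and Zampetakis [11] proved PPAD-hardness when the constraints couple the players. Bernasconi and Castiglioni [7] removed the coupling. Exponential query bounds [8] and hardness for quadratics on the cube [9] followed, at inverse-polynomial accuracy. Earlier results cover three teams [10], CLS-hardness for two teams [13], and symmetric equilibria [4].

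Lemma 5.5 below is a quantitative form of the gadget of [7, 8], and its mechanism is due to those papers. They place copies of a hard instance at every gate of a circuit, which at least squares the size. Passing to simplices only takes a square root in the exponent, so that route gives no superpolynomial bound. Our main new ingredient is a hard problem that needs only a *constant* number of gadgets (Lemma 5.4).

**Quasi-polynomial bounds for games.** Rubinstein [21] proved that the algorithm of Lipton, Markakis and Mehta [16] is essentially optimal for general-sum bimatrix games, under the same hypothesis. Theorem 3.2 implies his theorem. From [12, 21] we take the plan of embedding an encoded, locally updated path in a fixed-point problem. We also use reversible computation [6], row and column computation on bivariate polynomials [20, 22], birthday repetition [1, 5], and Althöfer's uniformity gadget [2].

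## 3 Theoretical Results

### 3.1 Framework and Equilibrium

For a vector field $F$ on a compact convex set $\mathcal Z$, let

$$\mathrm{gap}_F(z)=\max_{z'\in\mathcal Z}\ \langle F(z),z-z'\rangle .$$

**Definition 3.1.** A point $(x,y)$ is *$\varepsilon$-stationary* for $f$ if its gap for the field $(\nabla_xf,-\nabla_yf)$ is at most $\varepsilon$.

On a product set, the gap is the sum of the nonnegative gaps of the factors. It is unchanged if a player's domain is presented as an affine image of another convex set. By "moving $z$ to $z'$" we mean using the inequality $\langle F(z),z-z'\rangle\le\mathrm{gap}_F(z)$.

An instance of END-OF-LINE consists of circuits $\mathsf S,\mathsf P:\{0,1\}^m\to\{0,1\}^m$ of total size $n$ with $\mathsf P(0)=0\ne \mathsf S(0)$. A solution is a string $\mathsf x$ with $\mathsf P(\mathsf S(\mathsf x))\neq \mathsf x$, or a string $\mathsf y\ne0$ with $\mathsf S(\mathsf P(\mathsf y))\ne \mathsf y$. *ETH for PPAD* [5] states that this problem requires time $2^{n/\log^{O(1)}n}$.

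### 3.2 Lower Bounds

**Theorem 3.2 (Main result).** *There is an absolute constant $\varepsilon>0$ such that END-OF-LINE instances of size $n$ reduce, in deterministic time $2^{O(\sqrt n\log n)}$, to each of the following problems with $N=2^{O(\sqrt n\log n)}$ and $A\in[-1,1]^{2N\times2N}$.*

1. *Find an $\varepsilon$-stationary point of $(x_1,y_1)^\top A\,(x_2,y_2)$, where $x_1,x_2\in\Delta_N$ minimize and $y_1,y_2\in\Delta_N$ maximize.*
2. *Find an $\varepsilon$-stationary point of $(x,y)^\top A\,(x,y)$ on $\Delta_N\times\Delta_N$.*

In the first problem, the gap is the sum of the four players' regrets. Merging $x_1$ with $y_1$ and $x_2$ with $y_2$, and adding their own payoff terms, gives a bimatrix game. This recovers the theorem of [21].

**Corollary 3.3.** *Both problems can be solved in time $N^{O(\log N)}$. Under ETH for PPAD, they require time $N^{\log N/(\log\log N)^{O(1)}}$.*

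*Proof.* The lower bound follows from $\log^2N=O(n\log^2n)$. The upper bound is the argument of [16], as noted in [8]. Take an exact stationary point and replace each strategy by the average of $O(\varepsilon^{-2}\log N)$ samples from it. With positive probability, no partial derivative changes by more than $\varepsilon/8$. The sampled vertices were optimal for the old derivatives, so the new gap is at most $\varepsilon$. Enumerate all such averages. ∎

For the second result, a *sparse game* is a field $F(z)=Mz+b$ on $[0,1]^n$ with entries in $[-1,1]$ and at most three nonzero entries in each row and column of $M$. Up to scaling, this includes two-action polymatrix games of degree three, where the gap is the total regret. The PCP conjecture for PPAD [5] implies, through its polymatrix form, that finding a point of gap at most $\varepsilon_1n$ is PPAD-hard for some constant $\varepsilon_1>0$. A proof of the conjecture is given in the preprint [18].

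**Theorem 3.4.** *For every $\varepsilon_1>0$ there are $\varepsilon,C>0$ such that finding a point of gap at most $\varepsilon_1n$ in a sparse game reduces in polynomial time to the following problem. Given a multilinear quadratic $f$ on $[0,1]^d\times[0,1]^d$, with coefficients in $[-1,1]$ and each variable in at most $C$ monomials, find an $\varepsilon d$-stationary point.*

The rescaled function $f(\sqrt d\,\cdot)/d$ is $O(1)$-bounded with $O(1)$-Lipschitz gradient, which are the regularity conditions of [14]. Its domain has diameter $O(1)$, and the required accuracy is the constant $\varepsilon$. The proof is in Appendix A.

## 4 Proof Overview for Theorem 3.2

**Steps 1 and 2: Encode the line.** We subdivide the line so that each step changes at most one bit, and encode each state by bivariate polynomials on a grid of side $O(\sqrt n)$. Four registers are arranged in a cycle and alternately hold rows and columns. Neighbors are compared by a bilinear test. A pair that passes its test holds a valid state, keeps it stable, and determines what the two adjacent registers should hold.

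**Step 3: Build a field that is a gradient except in two coordinates.** The registers minimize a weighted sum of the tests. Two scalars set the weights. Moving these scalars around a square passes the state around the cycle and advances it along the line. We give a feedback rule for the scalars that can rest only at an end of the line.

**Step 4: Realize the feedback.** A general feedback rule is not the derivative of an objective. A min-max gadget can nevertheless push a scalar while exerting almost no force on the signal that controls it. The gadget fails only at points that solve a hard instance placed inside it. We use the field of Step 3 as that instance too.

**Steps 5 and 6: Pass to quadratics on simplices.** Auxiliary variables make the objective bilinear. Each row, column or diagonal of the grid, with its contents, then becomes one pure strategy.

## 5 Proof of Theorem 3.2

**Setting parameters.** All constants are independent of the instance. They are chosen in the order $\theta,\varepsilon_0,\zeta,\iota,\xi$, followed by those of Steps 5 and 6, each sufficiently small given the earlier ones.

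### 5.1 Step 1: A Line with Local Steps

**Lemma 5.1.** *In polynomial time one can construct $O(n)$ Boolean variables $u$, an even integer $K=O(n)$, and $O(n)$ equations, with the following properties.*

- *Each equation involves at most three variables, and each variable occurs in $O(1)$ equations.*
- *Each clock value $\kappa\in\mathbb Z_K$ has a set of active equations and an involution $g_\kappa$ that reads and changes only three variables.*

*Call a state $s=(\kappa,u)$ valid if $u$ satisfies the equations active at $\kappa$. Put $s^+=(\kappa+1,g_\kappa(u))$, and let $s\mapsto s^-$ be the inverse map.*

- *There is a known valid state $s_0$ with clock $0$ such that $s_0^-$ is invalid.*
- *Call a valid state $s$ an end if $s^+$ is invalid, or if $s\neq s_0$ and $s^-$ is invalid. Every end yields a solution of END-OF-LINE.*

*Proof.* At the cost of a constant factor in size, the circuits have fan-in and fan-out at most two and distinct output gates. The variables are strings $\mathsf x,\mathsf y$, the gates of $\mathsf S$ on input $\mathsf x$, and the gates of $\mathsf P$ on input $\mathsf y$. Write $\mathsf S_i,\mathsf P_i$ for the output gates.

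To *compute* a variable $v$ by an equation $v=h$, apply $v\leftarrow v\oplus h$ and replace the active equation $v=0$ by $v=h$. To *erase* it, do the reverse. If $v$ occurs in no other active equation, either step is a bijection between the valid states before and after it.

Initially the active equations say that every variable outside $\mathsf x$ is zero. One period consists of the following steps.

1. Compute the gates of $\mathsf S$ in order, then $\mathsf y$ by $\mathsf y_i=\mathsf S_i$, then the gates of $\mathsf P$.
2. In one idle step, activate all equations $\mathsf x_i=\mathsf P_i$.
3. In one idle step, deactivate all equations $\mathsf y_i=\mathsf S_i$.
4. Erase the gates of $\mathsf S$ in reverse order, then $\mathsf x$, then the gates of $\mathsf P$ in reverse order.
5. Compute $\mathsf x$ by $\mathsf x_i=\mathsf y_i$, and erase $\mathsf y$ by the same equations.

The active equations are now the initial ones. Validity can be lost only forward across item 2, where $\mathsf P(\mathsf S(\mathsf x))\ne\mathsf x$, or backward across item 3, where $\mathsf S(\mathsf P(\mathsf y))\ne\mathsf y$. A valid state just after item 3 is determined by $\mathsf y$. Let $s_0$ be the one with $\mathsf y=0$. Shift the clock, and add an idle step if needed to make $K$ even. ∎

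### 5.2 Step 2: Registers and Tests

**The encoding.** Arrange the variables in a $k\times k$ array, $k=O(\sqrt n)$, padding with variables that are always required to be zero. Add the always active equations $u^2-u=0$ for all variables.

Each equation shares a row with $O(k)$ others. We can therefore color the equations greedily with $k'=O(k)$ colors, $k'\ge k$, so that equations of one color use disjoint sets of rows. Put $d_0=4k'$, and let $\mathbb F$ be a prime field of size $q\in[4d_0,8d_0]$. Let $L_a$ and $L'_j$ be the Lagrange bases of $H=\{1,\dots,k\}$ and $H'=\{1,\dots,k'\}$.

Let equation $e$ have color $j^e\in H'$ and variables at positions $(a^e_r,b^e_r)$, $r=1,2,3$, with repetitions allowed. Write it as $h_{\kappa,e}=0$, where $h_{\kappa,e}$ has degree at most three and is zero when $e$ is inactive. Let $(a_r^\kappa,b_r^\kappa)$ be three distinct positions that include those used by $g_\kappa$. For $u\in\mathbb F^{H\times H}$, define

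$$\begin{aligned}
U(i,j)&=\textstyle\sum_{a,b}u_{ab}L_a(i)L_b(j), \qquad\qquad W_r^\kappa(i,j)=U(i,b_r^\kappa),\\
V_r(i,j)&=\textstyle\sum_eL_{a_r^e}(i)\,L'_{j^e}(j)\,U(i,b_r^e),\\
G^\kappa(i,j)&=\textstyle\sum_eL_{a_1^e}(i)\,L'_{j^e}(j)\,h_{\kappa,e}\big(V_1(a_1^e,j),V_2(a_2^e,j),V_3(a_3^e,j)\big).
\end{aligned}\tag{2}$$

These polynomials have degree at most $d_0$ in each variable. A row of $V$ or $W$ is a function of the same row of $U$. A column of $G$ is a function of the same column of $V$.

By the coloring, $V_r(a_r^e,j^e)$ is the $r$-th variable of $e$. Hence $(\kappa,u)$ is valid if and only if $G^\kappa$ vanishes on $\mathbb F\times H'$. For $s=(\kappa,u)$, put

$$E^{\rm in}(s)=(\kappa,U,V,G^\kappa,W^{\kappa-1}),\qquad E^{\rm out}(s)=(\kappa,U,V,G^\kappa,W^{\kappa}),$$

where $\kappa$ is written as $O(1)$ constant polynomials.

**Registers.** A *register* assigns to each question in $\mathbb F$ a probability distribution over answers. It is *pure* if these are all point masses. Each answer has a left and a right *face*, and each face is a tuple of univariate polynomials of degree at most $d_0$.

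- A *row answer* to $i$ consists of a clock $\kappa$, a row of $U$ of degree less than $k$, and a row of $G$ of degree at most $d_0$ that vanishes on $H'$. Using (2), its left face appends $V$ and $W^{\kappa-1}$, and its right face appends $V$ and $W^\kappa$.
- A *column answer* to $j$ consists of a clock $\kappa$, a column of $U$ of degree less than $k$, and columns of $V,W$ of degree at most $d_0$, such that the three values $W_r(a^\kappa_r)$ are bits. Its left face appends $G^\kappa$ using (2). The three bits determine the change that $g_\kappa$ makes to $u$, and $U,V,W^\kappa$ are linear in $u$. The right face adds the resulting changes to these columns, increments the clock, and appends $G^{\kappa+1}$ computed from the new $V$.

Either face determines the answer. For the right face of a column, this holds because the three new bits determine the old ones.

A valid state $s$ gives a pure register $\mathrm{Row}(s)$ with left and right faces $E^{\rm in}(s)$ and $E^{\rm out}(s)$. Any Boolean state $s$ gives a pure register $\mathrm{Col}(s)$ with faces $E^{\rm out}(s)$ and $E^{\rm in}(s^+)$. For valid $s$, we call $(\mathrm{Col}(s^-),\mathrm{Row}(s))$ and $(\mathrm{Row}(s),\mathrm{Col}(s))$ the *perfect pairs* of $s$.

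We use row registers $X_1,X_3$ and column registers $X_2,X_4$, with indices modulo four. The clock is restricted to be even in $X_1,X_2$ and odd in $X_3,X_4$.

**Tests.** Evaluating a face gives a symbol in $\mathbb F^{O(1)}$ at each position. Encode symbols by a binary code of length $\ell=O(\log n)$ and relative distance $1/4$, found greedily. Call $\mathbb F^2\times[\ell]$ the set of *cells*. Each face of a register gives an expected bit at each cell. These *features* are linear in the register.

For $a=1,\dots,4$, let $z$ be the right features of $X_a$ and $z'$ the left features of $X_{a+1}$, and put

$$T_a=\operatorname*{avg}_{\text{cells}}\ \big(z(1-z')+z'(1-z)\big).$$

This is the expected disagreement between the two faces. Also put $T_0(X_1)=T_1(X_1,\mathrm{Col}(s_0))$. The *distance* from a register to a pure register is the probability that they answer a uniformly random question differently.

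**Theorem 5.2 (Polishchuk–Spielman [20]).** *Let $q\ge4d_0$. Suppose that every row of $R:\mathbb F^2\to\mathbb F$ and every column of $R':\mathbb F^2\to\mathbb F$ has degree at most $d_0$, and that $R,R'$ differ on a fraction $\beta<1/16$ of the positions. Then some polynomial of degree at most $d_0$ in each variable agrees with both outside a fraction $2\beta$ of the positions.*

**Lemma 5.3.** *Let $T(X,Y)$ be one of $T_1,\dots,T_4$.*

1. *Suppose $X,Y$ are at distances $\delta,\delta'$ from a perfect pair $(X^*,Y^*)$. Then $T(X,Y)\le\delta+\delta'$. If $\min(\delta,\delta')\le1/64$, then*
$$\langle\nabla T(X,Y),(X-X^*,Y-Y^*)\rangle\ge(\delta+\delta')/16 .$$
2. *If $\tau=T(X,Y)$ is below an absolute constant, then $X,Y$ are within distance $O(\tau)$ of a perfect pair. Its state can be computed in time polynomial in the description of $X,Y$.*

*Proof.* (1) The first claim holds because $T(X^*,Y^*)=0$. Faces of distinct answers differ in at least $3/4$ of their positions, so

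$$T(X,Y^*)\ge\delta/8,\qquad T(X^*,Y)\ge\delta'/8. \tag{3}$$

By bilinearity, the inner product equals $T(X,Y^*)+T(X^*,Y)+2T(X-X^*,Y-Y^*)$. The row and column of a random cell are independent, so $|T(X-X^*,Y-Y^*)|\le2\delta\delta'$. This gives the bound.

(2) Let $Y^\circ$ be a pure minimizer of $T(X,\cdot)$, and $X^\circ$ a pure minimizer of $T(\cdot,Y^\circ)$. Their faces differ on at most a fraction $4\tau$ of the positions. Apply Theorem 5.2 to each component. We get a tuple $Q$ of polynomials that equals the row face on all but an $O(\tau)$ fraction of the rows, and the column face on all but an $O(\tau)$ fraction of the columns. Call these rows and columns good. There are more than $d_0$ of each.

Good rows and good columns intersect, so they all have the same clock $\kappa$. A polynomial identity of degree at most $d_0$ that holds on all good rows, or on all good columns, holds everywhere. We apply this in turn:

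- The $U$-component has degree less than $k$ in each variable, so it encodes some $u$.
- The $V$- and $W$-components satisfy (2), by the good rows.
- The $G$-component satisfies (2), by the good columns.
- The $G$-component vanishes on $\mathbb F\times H'$, by the good rows.

Thus $s=(\kappa,u)$ is valid, and $Q$ is the common face of a perfect pair $(X^*,Y^*)$ of $s$. It can be recovered by Reed–Solomon decoding.

The register $Y^\circ$ is within $O(\tau)$ of $Y^*$, so $T(X,Y^*)=O(\tau)$. By (3), $\delta=O(\tau)$. Then $T(X^*,Y)\le\tau+\delta$, and (3) gives $\delta'=O(\tau)$. ∎

### 5.3 Step 3: A Hard Field with Two Non-Gradient Coordinates

Put $\rho=\min(1,16T_0)$. This quantity detects the starting state. For valid $s\neq s_0$, the tuples $E^{\rm out}(s)$ and $E^{\rm out}(s_0)$ differ on at least half of the positions, so $T_0(\mathrm{Row}(s))\ge1/8$. Hence, if $X_1$ is at distance $\delta_1$ from $\mathrm{Row}(s)$,

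$$\begin{cases}\rho\le16\delta_1&\text{if }s=s_0,\\ \rho=1\text{ when }\delta_1\le\tfrac1{16},\text{ and so }1-\rho\le16\delta_1&\text{if }s\ne s_0.\end{cases}\tag{4}$$

Introduce scalars $(t,w)\in[-2,2]^2$, write $\bar t=\max(t,-1)$, and define

$$\begin{aligned}
c_0&=(-1-t)_+,\\
(c_1,c_2,c_3,c_4)&=(1-c_0)\big((w-\bar t)_+,\ (w+\bar t)_+,\ (\bar t-w)_+,\ (-\bar t-w)_+\big),\\
v&=1-\max\{w,\ t,\ -\rho t,\ -w-2c_0\},\\
D&=|v|+\textstyle\sum_{a=0}^4c_aT_a+c_4(1-\rho).
\end{aligned}$$

At most two of $c_1,\dots,c_4$ are positive, and they are cyclically adjacent. When $\rho=1$, the curve $v=0$ is the boundary of $[-1,1]^2$, along which the four tests are activated in order. When $\rho=0$, the left side of this square disappears and the top side extends to $t=-2$, where only $T_0$ is active.

With $X=(X_1,\dots,X_4)$, define the field

$$F(X,t,w)=\Big(\textstyle\sum_{a=0}^4c_a\nabla T_a(X),\quad D-\theta,\quad -v\Big).\tag{5}$$

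**Lemma 5.4.** *For suitable absolute constants $\theta,\varepsilon_0>0$, an end can be computed from any point with $\mathrm{gap}_F\le\varepsilon_0$, in time polynomial in its description.*

*Proof.* Try to decode each test by Lemma 5.3(2), and check whether $s_0$ or a decoded state is an end. Suppose none is. We derive a contradiction. Moving $w$ by $1/2$ shows that

$$|w|\le3/2\ \Longrightarrow\ |v|\le2\varepsilon_0.\tag{6}$$

**Case 1: $D\le2\theta$.** We show that $D=O(\varepsilon_0)$. This is a contradiction: since $t\le1+2\theta$, moving $t$ to $2$ then exhibits a gap of at least $\theta/4$.

Since $|v|\le2\theta$, we have $|w|+|\bar t|\ge1/2$. The largest of the five weights, say $c_a$, is therefore at least $1/3$, and $T_a\le6\theta$. If $a\ge1$, the registers of test $a$ are within $O(\theta)$ of a perfect pair of a valid state $s$. If $a=0$, then $X_1$ is within $O(\theta)$ of $\mathrm{Row}(s_0)$ by (3), and we put $s=s_0$. Comparing $c_1$ with $c_2$ and $c_3$ with $c_4$ shows that $t\ge0$ if $a\in\{2,3\}$, and $t\le0$ otherwise.

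*Case 1a: $s\ne s_0$.* If $a\in\{2,3\}$, then $c_0=0$. If $a\in\{1,4\}$, then $\rho=1$ by (4), so $-t\le1-v$ and $c_0\le|v|$. In both cases $|w|\le1+6\theta$. By (6), $c_0\le|v|\le2\varepsilon_0$.

Both $s^-$ and $s^+$ are valid, so all consecutive pairs in

$$\mathrm{Row}(s^-),\ \mathrm{Col}(s^-),\ \mathrm{Row}(s),\ \mathrm{Col}(s),\ \mathrm{Row}(s^+)$$

are perfect. The registers of test $a$ are close to one of the two middle pairs. At most one other test among $1,\dots,4$ has positive weight, and it shares a register with test $a$. Give its other register the adjacent entry of the sequence as a target.

Move these two or three registers to their targets, and let $\delta_b$ be the distance from $X_b$ to its target. Each of the tests involved has a register within $O(\theta)$ of its target, and $T_0$ has weight $O(\varepsilon_0)$. Lemma 5.3(1) gives

$$\sum_{b\ge1,\ c_b>0}c_bT_b\le\sum_{b\ge1,\ c_b>0}c_b(\delta_b+\delta_{b+1})=O(\varepsilon_0).$$

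If $c_4>0$, the target of $X_1$ is $\mathrm{Row}(s)$ or $\mathrm{Row}(s^+)$. Here $s\ne s_0$, and $s^+\ne s_0$ because $s_0^-$ is invalid. So (4) gives $c_4(1-\rho)\le16c_4\delta_1=O(\varepsilon_0)$. Thus $D=O(\varepsilon_0)$.

*Case 1b: $s=s_0$.* The clock is even, so $a\in\{0,1,4\}$, and $\rho=O(\theta)$ by (4). The last term of $D$ forces $c_4=O(\theta)$. Hence $a\in\{0,1\}$ and $t\le0$.

The maximum defining $v$ is at least $1-2\theta$, so it is not attained by $t$ or $-\rho t$. If it were attained by $-w-2c_0$, we would have $w\le-1+2\theta$ and $c_0\le1/2+\theta$. This would give $c_4\ge1/4$, a contradiction. So $v=1-w$, and (6) gives $|1-w|\le2\varepsilon_0$. It follows that $c_3=0$ and $c_4\le2\varepsilon_0$. If $a=0$, then also $c_2\le2\varepsilon_0$.

Move $X_1,X_2,X_3$ to $\mathrm{Row}(s_0),\mathrm{Col}(s_0),\mathrm{Row}(s_0^+)$. The linear test $T_0$ contributes $c_0T_0$ to the gap. Every other test either has weight $O(\varepsilon_0)$ or satisfies the hypothesis of Lemma 5.3(1). So $\sum_bc_bT_b=O(\varepsilon_0)$, and again $D=O(\varepsilon_0)$.

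**Case 2: $D>2\theta$.** In this case constants may depend on $\theta$. Moving $t$ to $-2$ gives $t+2=O(\varepsilon_0)$. Thus $c_0=1-O(\varepsilon_0)$, and the other weights are $O(\varepsilon_0)$.

Moving $X_1$ to $\mathrm{Row}(s_0)$ gives $T_0=O(\varepsilon_0)$. Hence $\rho=O(\varepsilon_0)$ and $v=1-w_++O(\varepsilon_0)$. Moving $w$ to $1$ gives $v(1-w)\le\varepsilon_0$, so $|v|=O(\sqrt{\varepsilon_0})$. Therefore $D=O(\sqrt{\varepsilon_0})<2\theta$, a contradiction. ∎

Write $(m_1,m_2)=(t,w)$, and let $\psi_1,\psi_2$ be the last two components of (5). The weights are fixed continuous functions of $(m_1,m_2)$. The $\psi_i$ are fixed continuous functions of $(m_1,m_2,T_0,\dots,T_4)$. From now on we replace them by smooth uniform approximations, close enough that Lemma 5.4 holds with $\varepsilon_1=\varepsilon_0/2$.

The field depends on the registers only through their features. Give feature arrays the mean-square norm. In this norm, the domain has diameter $O(1)$, and $F$ and its Jacobian have norm $O(1)$.

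### 5.4 Step 4: Realizing the Field by a Min-Max Problem

**Lemma 5.5 (after [7, 8]).** *Let $F$ be a smooth field on a compact convex set $\mathcal Z$. Suppose the diameter of $\mathcal Z$ and the norms of $F$ and its Jacobian are at most $B$. For $\varepsilon_1,\xi>0$ there are $\eta,\Lambda,\varepsilon_2>0$, depending only on $B,\varepsilon_1,\xi$, with the following property. For $m\in[-2,2]$ and $\sigma\in[0,1]$, let*

$$\Gamma(m,\sigma;x,y)=\Lambda\sum_{l\in\eta^2\mathbb Z\cap[-3,3]}\Big((m-l)\|x_l-y_l\|^2+\eta\sigma\langle x_l-y_l,F(x_l)\rangle\Big),\qquad x_l,y_l\in\mathcal Z .$$

*Suppose $(x,y)$ is $\varepsilon_2$-stationary for $\Gamma(m,\sigma;\cdot,\cdot)$, and every $x_l$ has $\mathrm{gap}_F(x_l)>\varepsilon_1$. Then*

$$|\partial_\sigma\Gamma|\le\xi,\qquad |\partial_m\Gamma|\le\xi\ \text{ if }\sigma=0,\qquad \partial_m\Gamma\ge1\ \text{ if }\sigma=1 .$$

*Proof.* Put $r_l=\|x_l-y_l\|$ and $\varepsilon'=\varepsilon_2/\Lambda$. Let $C$ be a large constant depending only on $B$. Move $x_l$ to $y_l$ if $m>l$, and move $y_l$ to $x_l$ if $m<l$. This gives $2|m-l|r_l^2\le C\eta\sigma r_l+\varepsilon'$, so

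$$r_l\le\frac{C\eta\sigma}{|m-l|}+\sqrt{\frac{\varepsilon'}{|m-l|}}.\tag{7}$$

Moving $x_l$ to an arbitrary point gives

$$\eta\sigma\,\mathrm{gap}_F(x_l)\le C(|m-l|+\eta)\,r_l+\varepsilon' .$$

Take $\varepsilon'\le\eta\varepsilon_1/2$. If $\sigma=1$, every $l$ with $|m-l|\le\eta$ then has $r_l\ge c:=\varepsilon_1/(4C)$. There are at least $1/\eta$ such $l$. With $\Lambda=\eta/c^2$, we get $\partial_m\Gamma=\Lambda\sum_lr_l^2\ge1$.

At most two indices have $|m-l|<\eta^2$. Summing (7) over the others, and taking $\varepsilon'$ small in terms of $\eta$, gives $\sum_lr_l=O(1+\sigma\eta^{-1}\log\eta^{-1})$. Hence

$$|\partial_\sigma\Gamma|\le\Lambda\eta B\textstyle\sum_lr_l=O(\eta\log\eta^{-1}).$$

If $\sigma=0$, then also $|\partial_m\Gamma|\le\Lambda B\sum_lr_l=O(\eta)$. Take $\eta$ small. ∎

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\zeta,\infty)$. Using the field of Step 3 inside $\Gamma$, define

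$$f_1=\iota\sum_{a=0}^4c_aT_a(X)+\sum_{i=1}^2\sum_{\pm}\Gamma\big(\pm m_i,\ \chi(\pm\psi_i);\ x^{i,\pm},y^{i,\pm}\big).$$

The max-player owns the variables $y^{i,\pm}$, and the min-player owns the rest.

**Lemma 5.6.** *For a small enough constant $\varepsilon$, every $\varepsilon$-stationary point of $f_1$ yields an end.*

*Proof.* If some $x_l^{i,\pm}$ has $F$-gap at most $\varepsilon_1$, apply Lemma 5.4. Otherwise Lemma 5.5 applies to all four gadgets. We bound the $F$-gap of $(X,m_1,m_2)$.

If $\psi_i\ge\zeta$, then $\partial f_1/\partial m_i\ge1-O(\iota)-O_\zeta(\xi)\ge1/2$. So $m_i$ is within $2\varepsilon$ of $-2$, and it contributes $O(\varepsilon)$ to the gap. The case $\psi_i\le-\zeta$ is symmetric. If $|\psi_i|<\zeta$, then $m_i$ contributes at most $4\zeta$.

Next, $\nabla_Xf_1$ differs from $\iota\sum_ac_a\nabla T_a$ by $O_\zeta(\xi)$ in norm. So $X$ contributes at most $(\varepsilon+O_\zeta(\xi))/\iota$. Choosing $\zeta,\iota,\xi,\varepsilon$ in this order makes the total at most $\varepsilon_1$, and Lemma 5.4 applies. ∎

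The objective $f_1$ has $O(1)$ registers and a vector $\omega$ of $O(1)$ scalars. It has the form $f_1=\Phi(\omega,S)$, where $\Phi$ is smooth and independent of the instance. Each of the $O(1)$ coordinates of $S$ is the average over cells of a fixed quadratic in the features at that cell. Here the bits encoding $E^{\rm out}(s_0)$ count as frozen features.

### 5.5 Step 5: Making the Objective Bilinear

**Lemma 5.7.** *Let $\varphi$ be smooth on a box in $\mathbb R^r$, and let $\xi'>0$. There is a function $\hat\varphi(p,\alpha)$, $\alpha\in[0,1]^J$, that is affine in $p$ and affine in $\alpha$, and an assignment of each $\alpha_j$ to one of the players, such that on the box*

$$\|\nabla_p\hat\varphi(p,\alpha)-\nabla\varphi(p)\|\le\xi'+C\,\mathrm{gap}(\alpha\mid p).$$

*Here $\mathrm{gap}(\alpha\mid p)$ is the gap of $\alpha$ for $\hat\varphi(p,\cdot)$, and $J,C$ depend only on $\varphi$, the box and $\xi'$.*

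*Proof.* Approximate $\varphi$ in the $C^1$ norm by a polynomial, and write that as a linear combination of powers of linear forms. It then suffices to treat a polynomial $h(p)$ in one variable.

Cover the range of $p$ by a grid $p_0<p_1<\cdots$ of spacing $\delta$. Put $\Delta_j=h'(p_j)-h'(p_{j-1})$ and

$$\hat h(p,\alpha)=h'(p_0)\,p+\textstyle\sum_{j\ge1}\alpha_j\Delta_j(p-p_j).$$

Give $\alpha_j$ to the max-player if $\Delta_j\ge0$, and to the min-player otherwise. In either case $\alpha_j^*=\mathbf 1[p>p_j]$ is a best response, and $\partial_p\hat h(p,\alpha^*)=h'(p)+O(\delta)$.

The gap equals $\sum_j|\Delta_j|\,|\alpha_j-\alpha_j^*|\,|p-p_j|$. At most two indices have $|p-p_j|<\delta$, and they change the derivative by $O(\delta)$. The others change it by at most the gap divided by $\delta$. ∎

We use the lemma as follows. Suppose $f(z)=\operatorname{avg}_e\varphi(p_e(z))$, where the derivative of each $p_e$ along any difference of feasible points has norm at most $B$. Put $\hat f=\operatorname{avg}_e\hat\varphi(p_e(z),\alpha_e)$. At an $\varepsilon$-stationary point of $\hat f$, we have $\operatorname{avg}_e\mathrm{gap}(\alpha_e\mid p_e)\le\varepsilon$. Hence

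$$z\text{ is }\big(\varepsilon+B(\xi'+C\varepsilon)\big)\text{-stationary for }f.\tag{8}$$

First apply (8) to $f_1=\Phi(\omega,S)$, viewed as a single term. The result $f_2$ has $O(1)$ more scalars and is affine in $S$. It is therefore the average over cells of one fixed polynomial in the scalars and the features at that cell.

Now apply (8) to $f_2$, with one term per cell. The result $f_3$ has $O(1)$ *new* arrays in $[0,1]^{\text{cells}}$. Call all earlier variables *old*. Then $f_3$ is affine in the old variables and affine in the new ones. For a small enough constant $\varepsilon$, its $\varepsilon$-stationary points yield ends. Its finitely many coefficients do not depend on the instance, so we may round them to rationals.

### 5.6 Step 6: Passing to Simplices

Regard each new array as a register. Its questions are the $q$ diagonals $\{i+j=h\}$, and its answers are the $2^{q\ell}$ Boolean assignments to the cells of a diagonal. Regard each scalar as a register with one question, whose two answers are the endpoints of its interval.

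A random row or column meets an independent random diagonal in one uniformly random position. So every bilinear term of $f_3$ is the expectation, over independent uniform questions, of an $O(1)$-bounded function of two question–answer pairs.

Now let each register be an arbitrary distribution $\mu$ on its question–answer pairs. The same bounded payoffs define an extension $f_4$ of $f_3$. For a constant $C$, its gradient is at most $C$ in $\ell_\infty$ and is $C$-Lipschitz from $\ell_1$ to $\ell_\infty$.

Let $\pi$ be the question marginal of $\mu$, and let $\pi_0$ be the uniform one. Charge the owner of $\mu$ the penalty $(C+1)\langle b,\pi-\pi_0\rangle$, where the opponent chooses a vector $b$ with entries in $[-1,1]$. Call the resulting objective $f_5$.

Consider an $\varepsilon$-stationary point of $f_5$. By stationarity in $b$, the penalty is at least $(C+1)\|\pi-\pi_0\|_1-\varepsilon$. Let $\bar\mu$ have uniform marginal and the same conditional distributions as $\mu$, so that $\|\mu-\bar\mu\|_1=\|\pi-\pi_0\|_1$. Moving $\mu$ to $\bar\mu$ gives $\|\mu-\bar\mu\|_1\le2\varepsilon$. Moving $\mu$ to any distribution with uniform marginal shows that its first-order gain in $f_4$ is at most $2\varepsilon$. So the registers $\bar\mu$ form an $O(\varepsilon)$-stationary point of $f_3$.

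*Proof of Theorem 3.2.* Declare each vector $b$ new if its register is old, and old otherwise. Then $f_5$ is still affine in the old variables and in the new ones. Split the variables into four groups, according to whether they are old or new and which player owns them.

Each group ranges over a product of $O(1)$ polytopes with $2^{O(\sqrt n\log n)}$ vertices each. It is therefore an affine image of $\Delta_N$ with $N=2^{O(\sqrt n\log n)}$. After division by a constant, $f_5$ has the form in part 1, and its matrix can be written down in time $2^{O(\sqrt n\log n)}$. By Steps 4–6, an $\varepsilon$-stationary point yields an end for a small enough constant $\varepsilon$. Lemma 5.1 turns the end into a solution of END-OF-LINE.

For part 2, let $x$ be a joint distribution with marginals $x_1,x_2$, and let $y$ be one with marginals $y_1,y_2$. This squares $N$ and preserves both the gap and the bound on the entries. ∎

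## 6 Conclusion and Future Directions

Under ETH for PPAD, no polynomial-time method finds constant-accuracy stationary points of min-max problems, even for explicit quadratics on simplices. An efficient guarantee must therefore restrict the objectives or relax the equilibrium, as [14] does.

Three questions remain. What is the largest $\varepsilon$ for which the problem is hard? Can the $\log\log N$ factors in Corollary 3.3 be removed, assuming END-OF-LINE needs time $2^{\Omega(n)}$? And can the reduction in Theorem 3.4, which has $d=O(n^2)$, be made linear in size?

## Appendix A: Proof of Theorem 3.4

Use mean-square norms and the corresponding inner products. The goal is then a point with $\mathrm{gap}_F\le\varepsilon_1$, and Lemma 5.5 applies to the sparse game $F$ with $B=O(1)$.

**Realizing the field.** For $m\in[0,1]^n$, owned by the min-player, put

$$f_1=\frac1n\sum_{i=1}^n\sum_\pm\Gamma\big(\pm m_i,\ \chi(\pm F_i(m));\ x^{i,\pm},y^{i,\pm}\big).$$

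Consider an $\varepsilon$-stationary point at which no $x_l^{i,\pm}$ solves the game. For all but a fraction $\varepsilon/\varepsilon_2$ of the indices $i$, both gadgets of $i$ are $\varepsilon_2$-stationary. Call $i$ *clean* if this holds for $i$ and for every $i'$ such that $F_{i'}$ depends on $m_i$. All but a fraction $O(\varepsilon/\varepsilon_2)$ of the indices are clean.

If $i$ is clean and $|F_i(m)|\ge\zeta$, then $n\,\partial f_1/\partial m_i$ has the sign of $F_i(m)$ and magnitude at least $1-O_\zeta(\xi)\ge1/2$. These indices contribute $O(\varepsilon)$ in total to the $F$-gap. So $\mathrm{gap}_F(m)\le\zeta+O(\varepsilon+\varepsilon/\varepsilon_2)$, which is at most $\varepsilon_1$ for suitable constants.

**Bounding the degree.** The function $f_1$ is an average of $n^2$ terms, indexed by $i$ and a coordinate $j$ inside the gadgets. Each term is one fixed smooth function of $O(1)$ variables and $O(1)$ entries of $M,b$. Only the variables $m_i$ occur in more than $O(1)$ terms.

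As in [19], replace $m$ by a copy $m^j$ in the terms with second index $j$. Fix a constant-degree regular expander on $[n]$. For a large constant $R$, add the penalty $R\,\Pi$, where

$$\Pi=\operatorname*{avg}_{i,j}\sum_{j'\sim j}\big(m^j_i-m^{j'}_i\big)^2 .$$

Take an $\varepsilon$-stationary point of the new objective. If all copies are moved to one common point, the penalty contributes $2R\,\Pi\ge0$ to the gap. This has two consequences.

- We have $\Pi=O(1/R)$. By expansion, the copies are within mean-square distance $O(R^{-1/2})$ of their mean $\bar m$.
- Without the penalty, the first-order gain from such a move, together with any move of the other variables, is at most $\varepsilon$.

The gradient without the penalty is $O(1)$-bounded and $O(1)$-Lipschitz. So replacing every copy by $\bar m$ gives an $(\varepsilon+O(R^{-1/2}))$-stationary point of $f_1$.

**Making it quadratic.** The new objective is again an average of $n^2$ terms given by one fixed smooth function, and now every variable occurs in $O(1)$ terms. Apply (8), treating the entries of $M,b$ as frozen arguments. The result is a multilinear quadratic in $O(n^2)$ variables, each in $O(1)$ monomials. Multiply it by $n^2$ and by a small constant, so that its coefficients lie in $[-1,1]$. Finally, add dummy variables so that both players have the same dimension $d=O(n^2)$. ∎
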